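# Prescribed-Time and Hyperexponential Concurrent Learning without Sufficiently Rich Datasets: A Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the concurrent learning (CL) algorithm of Ochoa and Poveda learns when none of its datasets is sufficiently rich. The algorithm uses a dynamic gain of order $\ell\in[1,\infty]$, which grows exponentially for $\ell=1$ and blows up at a prescribed time for $\ell>1$. Suppose that the recorded data miss $d$ directions of the parameter space. With a constant gain, a persistently exciting regressor recovers all of them. With the dynamic gain and persistent querying, it recovers exactly one, provided its component in those directions stays away from zero and is Hölder continuous of order $\gamma>1/(2\ell)$. This exponent is sharp, and we give two-sided rates at and below it. For prescribed-time gains and regressors of this regularity, no switching signal removes the obstruction. For arbitrary continuous bounded regressors, we compute the number of unlearned directions by testing at most $d$ series. As an application, the hyperexponential algorithm with regressor $(\sin t,\sin\omega t)$ fails for almost every $\omega$, yet converges for a dense set of Liouville numbers that we characterize exactly.

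## 1. Introduction

Concurrent learning (CL) estimates an unknown parameter from two sources at once: a real-time measurement and a set of recorded data [1]. With a constant gain, either source can suffice. The estimate converges exponentially if the recorded data are sufficiently rich, and also if the real-time regressor is persistently exciting (PE) [2]. Ochoa and Poveda [3] multiply both terms by a growing gain $\mu$, indexed by $\ell\in[1,\infty]$, and allow the algorithm to switch among datasets. When a sufficiently rich dataset is used often enough, they obtain hyperexponential (HE) convergence for $\ell=1$ and prescribed-time (PT) convergence for $\ell>1$.

Their proof dilates time so that the gain disappears, and it uses the real-time term only through its sign. All values of $\ell$ then look alike. However, the real-time regressor evolves in physical time, and the dilation slows it down. This raises the question studied here: *what does the real-time term still contribute when the gain grows without bound?*

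Let $d$ be the dimension of the common kernel of the data matrices. Our answer has three parts.

1. A nondegenerate regressor that is Hölder of order $\gamma>1/(2\ell)$ supplies exactly one of the $d$ missing directions. Sufficiently rough regressors of any order $\gamma\le1/(2\ell)$ supply all of them, with a logarithmic decay of order $\int\mu^{1-2\gamma}$ in place of $\int\mu$ (Theorem 1).
2. For PT gains, the obstruction holds under every measurable switching signal (Theorem 2).
3. For arbitrary continuous bounded regressors, the number of unlearned directions is given exactly by a series test (Theorem 3). For regressors that come close to zero, the answer can depend on arithmetic properties of the frequencies (Theorem 4).

The proofs rest on a comparison principle for products of contractions, a reduction that removes one dimension at a time, and a bound on the 2-variation of solutions under arbitrary switching.

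Section 2 fixes the notation. Section 3 states the problem and the results, and Section 4 proves them. Section 5 gives examples, and Section 6 concludes.

*Related Work:* It is known that an unbounded gain can stop a gradient estimator short of the true parameter; see [4] and [5, Remark 1.2]. For a uniformly rotating planar regressor, the estimator is equivalent to a damped oscillator, and this effect is overdamping [6]. Hatvani, Krisztin and Totik [7] gave a necessary and sufficient series criterion in that case, which is the closest precursor of Theorem 3.

For general regressors, convergence holds if the Gramians over consecutive windows lie between $a_j\mathrm{Id}$ and $b_j\mathrm{Id}$ with $\sum a_j/(1+b_j^2)=\infty$ [8, 9]. Chitour, Mason and Prandi [5] proved that this condition is sharp for the class of all signals with given bounds. It is not necessary for an individual signal [8]. Sufficient conditions in terms of condition numbers appear in [10]. The upper bounds in Theorem 1 use this classical type of estimate. To our knowledge, the threshold $1/(2\ell)$, the result for arbitrary switching, the exact count in every dimension, and the arithmetic criterion have not been published before.

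Two ideas are borrowed from other areas. Our moving frames are a discrete form of Kato's adiabatic transport [11]. Induction on the set of active datasets is a standard device for products of projections; see [12].

## 2. Preliminaries

Eigenvalues of symmetric matrices are ordered as $\lambda_1\le\lambda_2\le\cdots$, and singular values as $\sigma_1\ge\sigma_2\ge\cdots$. For $G\succeq0$, let $|x|_G=(x^\top Gx)^{1/2}$. We write $\Pi_V$ for the orthogonal projector onto $V$, $|J|$ for the length of an interval, and $|x\wedge y|^2=|x|^2|y|^2-(x^\top y)^2$. Positive constants $c,C$ may change from line to line, but never depend on time or on the index of a window. The relation $a\asymp b$ means $cb\le a\le Cb$, in the semidefinite order for matrices.

*Dynamic Gains:* Fix $\Upsilon>0$ and $\mu_0\ge1$. The gains of [3] are defined on $[0,T)$ by
$$
\mu(t)=\mu_0e^{t/\Upsilon},\quad T=\infty\qquad(\ell=1),
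$$
$$
\mu(t)=\Big(\frac{\Upsilon}{T-t}\Big)^{\frac{\ell}{\ell-1}},\quad T=\Upsilon\mu_0^{\frac{1-\ell}{\ell}}\qquad(1<\ell\le\infty).
$$
Expressions in $\ell$ are read as limits when $\ell=\infty$. Put
$$
\mathcal D(t)=\int_0^t\mu,\qquad \mathcal D_\gamma(t)=\int_0^t\mu^{1-2\gamma}.
$$
The *dilated time* $s=\mathcal D(t)$ ranges over $[0,\infty)$. The *dilated length* of an interval $J$ is $\int_J\mu$.

**Lemma 1.** Fix $L,\beta>0$. On intervals $J$ of dilated length $L$, we have $\mu\asymp1/|J|$ and $|J|^\beta\asymp\int_J\mu^{1-\beta}$. Moreover, $\int_0^T\mu^{1-\beta}<\infty$ if and only if $\beta>1/\ell$.

*Proof.* Since $0\le\dot\mu\le C\mu^2$, the function $\log\mu$ changes by at most $CL$ on $J$. The last assertion follows by integration. ∎

*Variation of Paths:* The $p$-variation of $f$ on $J$ is
$$
[f]_{p,J}=\sup\Big(\sum_i|f(s_{i+1})-f(s_i)|^p\Big)^{1/p},
$$
where the supremum is over finite increasing sequences in $J$. We use Young's inequality [13] in the following form. If $1\le p<2$, and a matrix function $F$ and a vector function $x$ are Lipschitz on $J=[a,b]$, then
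$$
\Big|\int_JF'x\Big|\le C\,[F]_{p,J}\big(|x(a)|+[x]_{2,J}\big),\tag{1}
$$
where $C$ depends only on $p$ and the dimension.

*Convergence Notions:* Along solutions of $\dot x=-A(t)x$ with $A(t)\succeq0$, the norm is nonincreasing.

**Definition 1.** The *number of frozen directions* of such a system is the codimension of the space of initial conditions whose solutions tend to zero. The same definition applies to $x_{j+1}=M_jx_j$ when the $M_j$ are invertible contractions.

If $X$ is the fundamental matrix, then $X^\top X$ decreases to a limit. The number of frozen directions is the rank of that limit, or equivalently the number of singular values of $X$ that do not tend to zero.

## 3. Concurrent Learning with Insufficiently Rich Datasets

### 3.1. The Estimation Problem

We estimate $\theta^\star\in\mathbb R^n$ from $\psi(t)=\phi(t)^\top\theta^\star$, where the regressor $\phi$ is continuous and bounded. A finite set $\mathcal Q$ indexes datasets $(\Phi_q,\Psi_q)$ with $\Phi_q\succeq0$ and $\Psi_q=\Phi_q\theta^\star$. Thus there is neither noise nor corruption. Given weights $k_{\rm t},k_{\rm r}>0$ and a measurable switching signal $q:[0,T)\to\mathcal Q$, the algorithm of [3] is
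$$
\dot\theta=-\mu\big(k_{\rm t}\phi(\phi^\top\theta-\psi)+k_{\rm r}(\Phi_q\theta-\Psi_q)\big).
$$
The error $\vartheta=\theta-\theta^\star$ satisfies
$$
\dot\vartheta=-\mu A\vartheta,\qquad A=k_{\rm t}\phi\phi^\top+k_{\rm r}\Phi_q.\tag{2}
$$
Let $X(t)$ be the fundamental matrix of (2), with $X(0)=\mathrm{Id}$, and let $r$ be its number of frozen directions. The algorithm converges from every initial estimate if $r=0$. Otherwise it fails from almost every initial estimate. Define
$$
K=\bigcap_{q\in\mathcal Q}\ker\Phi_q,\qquad d=\dim K,\qquad \varphi=\Pi_K\phi.
$$
The subspace $K$ is invisible to the recorded data, and $\varphi$ is the part of the regressor that can reveal it.

**Assumption 1** (Persistent querying). There are $L,\alpha>0$ such that $\int_J\mu\Phi_q\,dt\succeq\alpha\Pi_{K^\perp}$ for every interval $J$ of dilated length $L$.

This holds automatically when there is only one dataset. For uncorrupted data, the hypotheses of [3, Theorem 1] imply Assumption 1 with $d=0$. We are interested in $d\ge1$.

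**Definition 2.** Let $0<\gamma\le1$. The function $\varphi$ is *$\gamma$-Hölder* if $|\varphi(t)-\varphi(t')|\le C|t-t'|^\gamma$ on $[0,T)$. It is *$\gamma$-rough* if
$$
\int_J(v^\top\varphi)^2dt\ge c|J|^{1+2\gamma}
$$
for all unit vectors $v\in K$ and all intervals $J\subset[0,T)$ with $|J|\le1$.

The second notion is an integral variant of the Hölder roughness of [14].

### 3.2. The Excitation Index

Identify $K$ isometrically with $\mathbb R^d$. Partition $[0,T)$ into consecutive intervals $J_0,J_1,\dots$ such that the Gramians
$$
G_j=\int_{J_j}\mu\varphi\varphi^\top dt\tag{3}
$$
form a bounded sequence.

The following *reduction step* applies to any bounded sequence of positive semidefinite $m\times m$ matrices whose traces have a divergent sum.

1. Add consecutive terms in groups, closing each group as soon as its trace is at least one. Denote the resulting sequence again by $(G_j)$.
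2. Choose unit eigenvectors $u_j$ for the largest eigenvalues of $G_j$, with $u_j^\top u_{j+1}\ge0$. The plane rotation taking $u_j$ to $u_{j+1}$ is
$$
R_j=\mathrm{Id}-\frac{(u_j+u_{j+1})(u_j+u_{j+1})^\top}{1+u_j^\top u_{j+1}}+2u_{j+1}u_j^\top.\tag{4}
$$
3. Let the columns of $E_0$ be an orthonormal basis of $u_0^\perp$, and set $E_{j+1}=R_jE_j$. Output the $(m-1)\times(m-1)$ matrices
$$
H_j=E_j^\top(G_j+G_{j+1})E_j.
$$

**Definition 3.** Start from (3) and repeat the reduction step until the sum of the traces is finite or the dimension is zero. The number $\iota\in\{0,\dots,d\}$ of steps performed is the *excitation index*.

The procedure uses only Gramians and does not require solving (2). Theorem 3 shows that $\iota$ is independent of the choices made.

### 3.3. Main Results

**Theorem 1** (Sharp threshold). Suppose that Assumption 1 holds and $\liminf_{t\to T}|\varphi(t)|>0$.

(a) If $d=1$, then $\|X(t)\|\le Ce^{-c\mathcal D(t)}$.

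(b) If $d\ge2$ and $\varphi$ is $\gamma$-Hölder, then
$$
\sigma_{d-1}(X(t))\ge ce^{-C\mathcal D_\gamma(t)}.
$$
If moreover $\gamma>1/(2\ell)$, then $r=d-1$.

(c) If $\varphi$ is $\gamma$-rough, then
$$
\|X(t)\|\le Ce^{-c\mathcal D_\gamma(t)}.
$$
If moreover $\gamma\le1/(2\ell)$, then $r=0$.

(d) For every $d\ge1$ and $\gamma\in(0,1)$, there is a periodic, nowhere vanishing $\varphi$ that is both $\gamma$-Hölder and $\gamma$-rough.

**Remark 1.** By (a), recorded data of rank $n-1$ already give a decay of the form obtained in [3]. By (b), this rank cannot be lowered for smooth regressors, even PE ones. For the standard PT gain $\ell=\infty$, every positive Hölder exponent lies above the threshold.

Random regressors exhibit the same threshold.

**Corollary 1.** Let $\ell>1$ and $d\ge2$, and suppose that Assumption 1 holds. Let the coordinates of $\varphi$ be independent fractional Brownian motions on $[0,T]$ with Hurst index $H$. Almost surely, $r=0$ if $H\le1/(2\ell)$, and $r=d-1$ otherwise.

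For PT gains, the obstruction requires no condition on the switching.

**Theorem 2** (Arbitrary switching). Let $\ell>1$. Suppose that $\phi$ is $\gamma$-Hölder on $[0,T]$ with $\gamma>1/(2\ell)$, and that $\varphi(T)\ne0$. For every measurable switching signal, the limit $X(T^-)$ exists and has rank at least $d-1$. If every dataset is active for an infinite amount of dilated time, then
$$
\operatorname{range}X(T^-)=K\cap\phi(T)^\perp.
$$

**Remark 2.** In the last case, the real-time residual and all recorded residuals tend to zero, so they do not reveal the failure. Also, by linearity, $r\ge1$ rules out every ultimate bound that is independent of the initial error. For $\ell=1$, the switching signal does matter; see Example 2.

We next remove all regularity and nondegeneracy conditions on the continuous bounded regressor.

**Theorem 3** (Exact count). Under Assumption 1, $r=d-\iota$. In particular, the algorithm converges from every initial estimate if and only if $\iota=d$.

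Consequently, $r$ does not depend on $k_{\rm t}$, $k_{\rm r}$, or the persistent switching signal. It depends on the datasets only through $K$. The first two series of the test have a closed form.

**Corollary 2.** Suppose that Assumption 1 holds and $d\ge2$. If $\int_0^T\mu|\varphi|^2<\infty$, then $r=d$. Otherwise, choose $\tau_0=0$ and $\tau_j$ with $\int_0^{\tau_j}\mu|\varphi|^2=j$, and put $I_j=[\tau_j,\tau_{j+2}]$. Then $r\le d-1$, with equality if and only if
$$
\mathcal S:=\sum_j\iint_{I_j\times I_j}\mu(t)\mu(t')\,|\varphi(t)\wedge\varphi(t')|^2\,dt\,dt'<\infty.\tag{5}
$$

This allows us to treat regressors that vanish or come arbitrarily close to zero.

**Theorem 4** (Degenerate regressors). Suppose that Assumption 1 holds.

(a) If $\varphi$ is real-analytic and periodic, then $r\ge d-1$ for every $\ell$.

(b) Let $\ell=1$, $d=2$ and $\varphi(t)=(\sin t,\sin\omega t)$ with $\omega>0$. Then $r=0$ if and only if
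$$
\sum_{m\ge1}\min\{\rho_m^2,\rho_m^{-3}\}=\infty,\qquad \rho_m=e^{\pi m/(3\Upsilon)}\operatorname{dist}(m\omega,\mathbb Z),\tag{6}
$$
where terms with $\rho_m=0$ count as zero. The frequencies satisfying (6) form a dense $G_\delta$ set of Liouville numbers. This set has measure zero and contains no algebraic number.

**Remark 3.** The regressor in (b) is PE for every $\omega\ne1$, so the constant-gain algorithm converges exponentially for all those frequencies.

## 4. Analysis

We first relate transition matrices to Gramians. Let $(G_j)$ be a bounded sequence of positive semidefinite matrices. A sequence of invertible matrices $(M_j)$ is *adapted* to $(G_j)$ if, for all $j,x,y$,
$$
|x|^2-|M_jx|^2\ge c|x|_{G_j}^2,\qquad |y^\top(\mathrm{Id}-M_j)x|\le C|x|_{G_j}|y|_{G_j}.\tag{7}
$$
The second inequality implies
$$
|(\mathrm{Id}-M_j)x|\le C|x|_{G_j},\qquad |x|^2-|M_jx|^2\le2x^\top(\mathrm{Id}-M_j)x\le C|x|_{G_j}^2.\tag{8}
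$$

**Lemma 2.** Let $S(t)\succeq0$ be integrable on an interval $J$, and let $G=\int_JS$ satisfy $\operatorname{tr}G\le B$. The transition matrix $M$ of $\dot x=-Sx$ over $J$ satisfies (7) with constants depending only on $B$.

*Proof.* Let $x(t)$ be the solution starting from $x$, and put
$$
e^2=\int_Jx(t)^\top Sx(t)\,dt=\tfrac12(|x|^2-|Mx|^2).
$$
Cauchy–Schwarz gives $|y^\top(x(t)-x)|\le e|y|_G$, and hence $|x(t)-x|\le e\sqrt B$. The triangle inequality for the seminorm $f\mapsto(\int_Jf^\top Sf)^{1/2}$ now gives $|x|_G\le(1+B)e$. This is the first inequality. Next,
$$
0\le\tfrac12|Mx-x|^2=-\int_J(x(t)-x)^\top Sx(t)\,dt\le-e^2+e|x|_G.
$$
Thus $e\le|x|_G$, which gives the second inequality. ∎

**Lemma 3** (Comparison). All sequences adapted to $(G_j)$ have the same number of frozen directions, denoted $r(G)$. It has the following properties.

(i) If $G_j\asymp G_j'$, then $r(G)=r(G')$.

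(ii) Adding consecutive terms in finite groups of bounded trace does not change $r(G)$. Neither does replacing $G_j$ by $G_j+G_{j+1}$.

(iii) If $\sum\operatorname{tr}G_j<\infty$, then $r(G)$ equals the dimension.

*Proof.* Let $(M_j)$ and $(M_j')$ be adapted to $(G_j)$. Consider solutions $x_{j+1}=M_jx_j$ and $y_{j+1}=M_j'y_j$ that agree at an index $i$. By (7) and (8),
$$
|x_{j+1}^\top y_{j+1}-x_j^\top y_j|\le C|x_j|_{G_j}|y_j|_{G_j}.
$$
Sum over $j$, and apply Cauchy–Schwarz and the first inequality in (7). For every $k\ge i$,
$$
\big|x_k^\top y_k-|x_i|^2\big|\le C|x_i|\Big(|x_i|^2-\lim_j|x_j|^2\Big)^{1/2}.\tag{9}
$$
Let $V$ be a complement of the space of initial conditions that decay under $(M_j)$. On $V$, the quadratic forms $x_0\mapsto|x_i|^2$ converge to a positive definite form. For some large $i$, the right side of (9) is therefore at most $|x_i|^2/2$ for all $x_0\in V$. It follows that $|y_k|\ge|x_i|/2$ for all $k\ge i$. By invertibility, $(M_j')$ has at least $\dim V$ frozen directions. Symmetry gives equality.

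Property (i) follows from the definition of adaptedness. For the first part of (ii), apply Lemma 2 to the flow with $S=G_j$ on $[j,j+1)$, using either the original or the grouped intervals. For the second part, split each $G_j$ into two equal halves and regroup them as $(G_j+G_{j+1})/2$. Discard the initial half, which contributes an invertible factor, and use (i). Finally, under (iii), the products of the contractions $e^{-G_j}$ have determinants bounded away from zero. ∎

**Lemma 4** (Reduction). A reduction step does not change $r(G)$.

*Proof.* By Lemma 3(ii), we may start from the grouped sequence and replace it by $W_j=G_j+G_{j+1}$. Since $\operatorname{tr}G_j\ge1$,
$$
|u_j^\top x|+|u_{j+1}^\top x|\le C|x|_{W_j}.\tag{10}
$$
Let $S_j=u_ju_j^\top+E_jH_jE_j^\top$. By (10), the boundedness of $W_j$, and the triangle inequality,
$$
|x|_{S_j}^2=(u_j^\top x)^2+|x-u_ju_j^\top x|_{W_j}^2\asymp|x|_{W_j}^2.\tag{11}
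$$
By Lemma 2, $N_j=e^{-S_j}$ is therefore adapted to $(W_j)$.

We claim that $M_j=R_jN_j$ is also adapted to $(W_j)$. The first inequality in (7) holds because $R_j$ is orthogonal. By (4) and (10),
$$
|y^\top(\mathrm{Id}-R_j)z|\le C|y|_{W_j}|z|_{W_j}.
$$
By (8), $|N_jx|_{W_j}\le C|x|_{W_j}$. The second inequality in (7) now follows from
$$
\mathrm{Id}-M_j=(\mathrm{Id}-N_j)+(\mathrm{Id}-R_j)N_j.
$$

The orthogonal matrices $U_j=[u_j\ E_j]$ satisfy $U_{j+1}=R_jU_j$. Hence
$$
U_{j+1}^\top M_jU_j=e^{-1}\oplus e^{-H_j}.
$$
The first coordinate always decays, so $r(W)=r(H)$. ∎

The next lemma provides the lower bound on the rate.

**Lemma 5.** Let $(M_j)$ be adapted to $(G_j)$, and let $m\ge1$. Suppose that $\liminf_j\lambda_{m+1}(G_j)>0$ and $\lambda_m(G_j+G_{j+1})\le\epsilon_j^2$, where $0\le\epsilon_j\to0$. Then
$$
\sigma_m(M_{k-1}\cdots M_0)\ge c\exp\Big(-C\sum_{j<k}\epsilon_j^2\Big).
$$

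*Proof.* Let $P_j$ project onto the span of the first $m$ eigenvectors of $G_j$, and put $Q_j=\mathrm{Id}-P_j$. For large $j$,
$$
c|Q_jx|\le|x|_{G_j}\le C|Q_jx|+\epsilon_j|x|.
$$
There is an $m$-dimensional subspace on which $|x|_{G_j+G_{j+1}}\le\epsilon_j|x|$. Its unit vectors lie within $C\epsilon_j$ of the ranges of both $P_j$ and $P_{j+1}$. These three subspaces have equal dimension, so $\|P_j-P_{j+1}\|\le C\epsilon_j$.

By (7), $|M_jQ_jx|\le\kappa|Q_jx|$ for some $\kappa<1$. By (8), $|M_jP_jx-P_jx|\le C\epsilon_j|x|$. Along a nonzero solution, put $\zeta_j=|Q_jx_j|/|x_j|$. These bounds and (8) give
$$
|Q_{j+1}x_{j+1}|\le(\kappa\zeta_j+C\epsilon_j)|x_j|,\qquad |x_{j+1}|^2\ge(1-C\zeta_j^2-C\epsilon_j^2)|x_j|^2.
$$
Fix $\kappa'\in(\kappa,1)$. There are $\delta,C'>0$ such that $\zeta_j,\epsilon_j\le\delta$ implies
$$
\zeta_{j+1}\le\kappa'\zeta_j+C'\epsilon_j,\qquad \log\frac{|x_j|}{|x_{j+1}|}\le C'(\zeta_j^2+\epsilon_j^2).\tag{12}
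$$
Choose a large $i$ such that $\epsilon_j\le\min\{\delta,(1-\kappa')\delta/C'\}$ for $j\ge i$. If $x_i\in\operatorname{range}P_i$, then $\zeta_i=0$, and by induction $\zeta_j\le\delta$ for all $j\ge i$. The first inequality in (12) bounds $(\zeta_j)$ by the convolution of $(\epsilon_j)$ with a geometric sequence. Thus
$$
\sum_{i\le j<k}\zeta_j^2\le C\sum_{i\le j<k}\epsilon_j^2.
$$
Summing the second inequality in (12) gives the required lower bound on an $m$-dimensional space of solutions. The min–max principle and the invertibility of the first $i$ factors complete the proof. ∎

We can now prove the results of Section 3, beginning with the exact count.

**Proof of Theorem 3.** Let $t_j=\mathcal D^{-1}(jL)$, $J_j=[t_j,t_{j+1}]$ and $\mathcal G_j=\int_{J_j}\mu A$. By Assumption 1, the recorded part of $\mathcal G_j$ is comparable to $\Pi_{K^\perp}$. Since $|\phi^\top x-\varphi^\top x|\le C|\Pi_{K^\perp}x|$, the triangle inequality gives
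$$
\mathcal G_j\asymp G_j\oplus\mathrm{Id}_{K^\perp},\tag{13}
$$
with $G_j$ as in (3). Lemmas 2 and 3 yield $r=r(\mathcal G)=r(G)$. This is also the number of frozen directions of $\dot y=-\mu\varphi\varphi^\top y$ on $K$, so it is the same for every admissible partition in (3).

By Lemma 4, the $\iota$ reduction steps preserve this number. They end with a sequence of dimension $d-\iota$ and summable trace. Lemma 3(iii) gives $r=d-\iota$. ∎

**Proof of Corollary 2.** The first series of the test equals $\int_0^T\mu|\varphi|^2$. If it diverges, use the partition $(\tau_j)$, which needs no grouping. By (11), the second largest eigenvalue of $W_j$ is comparable to $\operatorname{tr}H_j$. The largest eigenvalue is comparable to one. Hence
$$
\operatorname{tr}H_j\asymp(\operatorname{tr}W_j)^2-\operatorname{tr}(W_j^2).
$$
The right side is the $j$th term of (5). Thus $\iota=1$ exactly when $\mathcal S<\infty$. ∎

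**Proof of Theorem 1.** We use the windows $J_j$ from the proof of Theorem 3. It suffices to prove the bounds at the times $t_j$ for large $j$, because singular values are nonincreasing and $\mathcal D,\mathcal D_\gamma$ have bounded increments on these windows. For large $j$ we have $\operatorname{tr}G_j\ge c$, so (13) gives $\lambda_d(\mathcal G_j)\ge c$.

(a) When $d=1$, the first inequality in (7) shows that each window contracts by a fixed factor.

(b) If $x$ lies in the $(d-1)$-dimensional space $K\cap\varphi(t_j)^\perp$, then
$$
|x|_{\mathcal G_j+\mathcal G_{j+1}}^2=k_{\rm t}\int_{t_j}^{t_{j+2}}\mu\big((\varphi(t)-\varphi(t_j))^\top x\big)^2dt\le C|J_j|^{2\gamma}|x|^2.
$$
Apply Lemma 5 with $m=d-1$ and $\epsilon_j^2=C|J_j|^{2\gamma}$. Lemma 1 gives $\sum_{j<k}\epsilon_j^2\asymp\mathcal D_\gamma(t_k)$, which proves the bound. If $\gamma>1/(2\ell)$, then $\mathcal D_\gamma$ is bounded, so $r\ge d-1$. Corollary 2 gives $r\le d-1$.

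(c) Roughness, Lemma 1 and (13) give $\lambda_1(\mathcal G_j)\ge c|J_j|^{2\gamma}$. The bound follows from (7). If $\gamma\le1/(2\ell)$, then $\mathcal D_\gamma(t)\to\infty$.

(d) Let $e_0,\dots,e_{d-1}$ be an orthonormal basis of $K$. Consider the Weierstrass-type function
$$
\varphi(t)=v_0+\sum_{k\ge1}2^{-k\gamma}\cos(2^kt)\,e_{k\bmod d},
$$
where $v_0\in K$ and $|v_0|>\sum_{k\ge1}2^{-k\gamma}$. It is periodic and nowhere zero. Splitting the sum at $2^k\asymp1/|t-t'|$ shows that it is $\gamma$-Hölder.

To prove roughness, fix a large integer $B$. Given a unit vector $v\in K$ and $0<|J|\le1$, choose $i$ with $|v^\top e_i|\ge d^{-1/2}$. Let $m$ be the least positive integer with $m\equiv i\pmod d$ and $2\pi(B+1)2^{-m}\le|J|$. Then $2^{-m}\asymp|J|$. The interval $J$ contains an interval $J'$ consisting of $B$ periods of $\cos(2^mt)$, with endpoints in $2\pi2^{-m}\mathbb Z$.

On $J'$, the function $\cos(2^mt)$ is orthogonal to constants and to $\cos(2^kt)$ for $k>m$. For $k<m$, integration gives $|\int_{J'}\cos(2^kt)\cos(2^mt)\,dt|\le3\cdot2^{k-2m}$. Therefore
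$$
\Big|\int_{J'}v^\top\varphi(t)\cos(2^mt)\,dt\Big|\ge\big(\pi Bd^{-1/2}-C_\gamma\big)2^{-m(1+\gamma)},
$$
where $C_\gamma$ depends only on $\gamma$. Take $B$ so large that the coefficient is positive. Cauchy–Schwarz then gives $\int_J(v^\top\varphi)^2\ge c|J|^{1+2\gamma}$. ∎

**Proof of Corollary 1.** Almost surely, $\varphi(T)\ne0$ and $\varphi$ is Hölder of every order below $H$. Theorem 1(b) settles the case $H>1/(2\ell)$.

Now let $H\le1/(2\ell)$. Put $a_j=|J_j|^{2H}$, so that $\sum a_j=\infty$ by Lemma 1. Let $a_j\xi_j$ be the smallest eigenvalue of the covariance of the path $\varphi$ with respect to normalized Lebesgue measure on $J_j$. Then $\lambda_1(G_j)\ge ca_j\xi_j$. By self-similarity and stationarity of increments, the $\xi_j$ have a common law. They are almost surely positive, because the path almost surely lies in no affine hyperplane.

We finish with the standard argument behind Jeulin's lemma. Suppose that $\sum a_j\xi_j\le N$ on an event $F$ of probability $p_0>0$. Choose $\delta>0$ with $\Pr(\xi_j<\delta)\le p_0/2$. Taking expectations over $F$ gives $N\ge(\delta p_0/2)\sum a_j$, a contradiction. Thus $\sum\lambda_1(G_j)=\infty$ almost surely, and (7) gives $r=r(G)=0$. ∎

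**Proof of Theorem 2.** Rescale $\phi$ and the $\Phi_q$ so that $k_{\rm t}=k_{\rm r}=1$. Throughout this proof we use dilated time, in which (2) reads $x'=-Ax$.

*Step 1: smoothing the regressor.* Since $\ell>1$, we may decrease $\gamma$ so that $1/(2\ell)<\gamma\le1/2$. Choose $p\in(1,2)$ with $\gamma p>1/\ell$. Define
$$
h_j=\mathcal D^{-1}(j+1)-\mathcal D^{-1}(j),\qquad w(J)=\int_Jh_{\lfloor s\rfloor}^{\gamma p}\,ds.
$$
By Lemma 1, $w$ is a finite measure on $[0,\infty)$. Let $\bar\phi$ interpolate $\phi$ linearly between integer values of $s$. The Hölder bound and the subadditivity of $h\mapsto h^{\gamma p}$ give
$$
[\bar\phi]_{p,J}\le Cw(J)^{1/p}\le Cw(J)^{1/2},\qquad \int_J|\phi-\bar\phi|^2\le Cw(J).\tag{14}
$$

For $\mathcal P\subseteq\mathcal Q$, let $K_{\mathcal P}=\bigcap_{q\in\mathcal P}\ker\Phi_q$, with $K_\emptyset=\mathbb R^n$. Let $\Pi_{\mathcal P}(s)$ project onto $K_{\mathcal P}\cap\bar\phi(s)^\perp$. Since $K_{\mathcal P}\supseteq K$, we have $|\Pi_{K_{\mathcal P}}\bar\phi(s)|\ge|\varphi(T)|/2$ for all $s\ge s_0$, if $s_0$ is large. On that half-line, $\Pi_{\mathcal P}$ is a Lipschitz function of $\bar\phi$, and
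$$
|(\mathrm{Id}-\Pi_{\mathcal P})x|\le C\Big(|\bar\phi^\top x|+\sum_{q\in\mathcal P}|\Phi_qx|\Big).\tag{15}
$$

*Step 2: a variation bound.* Let $x$ be a solution with $|x(s_0)|\le1$. Define the finite measure
$$
\mathcal E(J)=w(J)+\int_Jx^\top Ax.
$$
We claim that, if $s_0$ is large enough, then
$$
[x]_{2,J}^2\le C\mathcal E(J)\quad\text{for every compact interval }J\subset[s_0,\infty).\tag{16}
$$
If $|J|\le1$, this follows from $[x]_{2,J}\le\int_J|Ax|$ and Cauchy–Schwarz.

Say that $J$ has *type $\mathcal P$* if each dataset outside $\mathcal P$ is active in $J$ for at most one unit of time. Every interval has type $\mathcal Q$, and subintervals inherit types. We prove (16) for intervals of type $\mathcal P$ by induction on $|\mathcal P|$.

Cut such an interval into consecutive rounds. Close a round as soon as it has length at least one and each dataset in $\mathcal P$ has been active in it for at least one unit of time. The last round may be incomplete. If $\mathcal P=\emptyset$, every round has length at most one. Otherwise, every round has type $\mathcal P\setminus\{q\}$ for some $q\in\mathcal P$. In both cases, (16) is already known on every round.

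Let $R$ be a complete round. For each $q\in\mathcal P$, averaging over the activation times of $q$ gives a point of $R$ where $|\Phi_qx|^2\le C\mathcal E(R)$. By (14), there is likewise a point where $|\bar\phi^\top x|^2\le C\mathcal E(R)$. Both $x$ and $\bar\phi$ oscillate by at most $C\mathcal E(R)^{1/2}$ on $R$. Hence, by (15), the function $z=(\mathrm{Id}-\Pi_{\mathcal P})x$ satisfies $|z|^2\le C\mathcal E(R)$ throughout $R$.

On an incomplete round $R$, the oscillation of $z$ is at most $C\mathcal E(R)^{1/2}$. Using the first and last complete rounds, if there are any, we obtain $|z(b)-z(a)|^2\le C\mathcal E(J)$ for $J=[a,b]$. The same holds on every subinterval of $J$. Since $\mathcal E$ is additive,
$$
[z]_{2,J}^2\le C\mathcal E(J).\tag{17}
$$

The remaining component $y=\Pi_{\mathcal P}x$ satisfies
$$
y'=\Pi_{\mathcal P}'x-\Pi_{\mathcal P}(\phi-\bar\phi)\phi^\top x-\mathbf 1_{\{q\notin\mathcal P\}}\Pi_{\mathcal P}\Phi_qx.\tag{18}
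$$
By Cauchy–Schwarz, (14) and the definition of type, the last two terms have $L^1(J)$ norm at most $C\mathcal E(J)^{1/2}$. Apply (1) to the first term on each interval of a partition of $J$. Since $2/p>1$, we get
$$
[y]_{2,J}\le C\mathcal E(J)^{1/2}+Cw(J)^{1/p}\big(1+[x]_{2,J}\big).
$$
Now use $[x]_{2,J}\le[y]_{2,J}+[z]_{2,J}$ and (17). The quantity $[x]_{2,J}$ is finite because $x$ is Lipschitz. For large $s_0$, its coefficient on the right is at most $1/2$, and that term can be absorbed. There are finitely many sets $\mathcal P$, so this proves (16). The constant does not increase when $s_0$ increases.

*Step 3: the terminal map.* Since $\mathcal E$ is finite, (16) shows that $x(s)$ has a limit. Take $\mathcal P=\mathcal Q$ in (18), so that the last term vanishes. By (1), (14) and (16),
$$
|y(\infty)-y(s_0)|\le Cw([s_0,\infty))^{1/2}\le\tfrac12
$$
for large $s_0$. Thus no unit vector $x(s_0)$ in the $(d-1)$-dimensional range of $\Pi_{\mathcal Q}(s_0)$ is sent to zero. This gives $\operatorname{rank}X(T^-)\ge d-1$.

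If every dataset is active for infinite dilated time, then $\int x^\top Ax<\infty$ forces $x(\infty)\in K\cap\phi(T)^\perp$. That space has dimension $d-1$, so it equals the range. ∎

**Proof of Theorem 4.** (a) By Corollary 2, we may assume that $d\ge2$ and $\int\mu|\varphi|^2=\infty$. The projector $\varphi\varphi^\top/|\varphi|^2$ extends analytically across the zeros of $\varphi$. It is periodic, hence Lipschitz. Therefore
$$
|\varphi(t)\wedge\varphi(t')|\le C|t-t'|\,|\varphi(t)|\,|\varphi(t')|,
$$
and $\mathcal S\le C\sum|I_j|^2$. This sum is finite if $T<\infty$.

If $\ell=1$, let $N$ be the largest order of a zero of $\varphi$, with $N=0$ if there are none. Then $\int_J|\varphi|^2\ge c|J|^{2N+1}$ for $|J|\le1$. Thus $|I_j|\le C\mu(\tau_j)^{-1/(2N+1)}$ for large $j$, and
$$
\sum_j|I_j|^2\le C+C\int_0^\infty\mu^{-1/(2N+1)}dt<\infty.
$$

(b) Clearly $\int\mu|\varphi|^2=\infty$, so it remains to compare $\mathcal S$ with (6). Write $t=\pi m+\xi$ with $|\xi|\le2$, and put $\mu_m=\mu(\pi m)$. Up to the signs of its coordinates,
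$$
\varphi=(\sin\xi,\ \sin(\omega\xi+\eta)),\qquad |\eta|=\pi\operatorname{dist}(m\omega,\mathbb Z)\le\pi/2.
$$
Uniformly in $m$, we have $\mu\asymp\mu_m$ and $|\varphi|^2\asymp\xi^2+\eta^2$. The determinant of the values of $\varphi$ at $\xi$ and $\xi'$ equals, up to sign,
$$
\cos\eta\,(\sin\xi\sin\omega\xi'-\sin\xi'\sin\omega\xi)+\sin\eta\,(\sin\xi\cos\omega\xi'-\sin\xi'\cos\omega\xi).
$$
The first bracket is $O(|\xi\xi'|\,|\xi-\xi'|)$, because $\sin\omega\xi/\sin\xi$ is smooth on $[-2,2]$. The second is $(\xi-\xi')(1+O(|\xi|+|\xi'|))$. Hence the determinant is
$$
(\xi-\xi')\sin\eta+O\big(|\xi-\xi'|\,|\varphi(t)|\,|\varphi(t')|\big).\tag{19}
$$

Assign $I_j$ to the integer $m$ for which $\tau_j-\pi m\in[-\pi/2,\pi/2)$. For large $m$, these windows lie in $|\xi|\le2$, cover $|\xi|\le1$, and overlap at most twice almost everywhere. The identity $\int_{I_j}\mu|\varphi|^2=2$ gives, at every point $\xi$ of the window,
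$$
\mu_m|I_j|\big(\xi^2+\eta^2+|I_j|^2\big)\asymp1.
$$
Equivalently,
$$
|I_j|\asymp\frac1{\mu_m(\xi^2+a_m^2)},\qquad a_m=\max\{|\eta|,\mu_m^{-1/3}\}.
$$
In particular, $|I_j|\le C\mu_m^{-1/3}$. The error term in (19) therefore contributes at most $C\sum|I_j|^2<\infty$ to $\mathcal S$. The main term contributes a quantity comparable to $\mu_m^2\eta^2|I_j|^4$ per window. Summing over the windows assigned to $m$ gives
$$
\sum\mu_m^2\eta^2|I_j|^4\asymp\frac{\eta^2}{\mu_m}\int_{-1}^1\frac{d\xi}{(\xi^2+a_m^2)^3}\asymp\frac{\eta^2}{\mu_ma_m^5}\asymp\min\{\rho_m^2,\rho_m^{-3}\}.
$$
Corollary 2 now proves the criterion.

Each term of (6) is continuous in $\omega$, so the divergence set is a $G_\delta$. For every $N$, the set of $\omega$ with $1<\rho_m<2$ for some $m\ge N$ is open and dense. By Baire's theorem, the divergence set is dense. For rational $\omega$, each term is zero or exponentially small. For irrational $\omega$, divergence requires $\operatorname{dist}(m\omega,\mathbb Z)<e^{-\pi m/(6\Upsilon)}$ infinitely often, so $\omega$ is a Liouville number. ∎

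## 5. Examples

**Example 1** (The regressor of [3]). Section 5 of [3] uses $\phi=(1,\sin t,\sin^2t)$. Its insufficiently rich dataset has data matrix $3e_1e_1^\top$. Suppose that only this dataset is available. Then $d=2$ and $\varphi=(\sin t,\sin^2t)$.

The regressor is PE, so constant-gain CL converges exponentially. By Theorem 4(a), the dynamic-gain algorithm fails from almost every initial estimate, for every choice of $\ell$, $\Upsilon$ and $\mu_0$. For the prescribed time $T=8$ used in [3], Theorem 2 shows that the terminal errors fill the line spanned by $(0,-\sin8,1)$.

Now add one sample, recorded at $t=-\pi/2$. The dataset is still not sufficiently rich. However, $K$ is now spanned by $(0,1,1)$, and $\varphi(8)\ne0$. Theorem 1(a) gives PT convergence at $T=8$.

**Example 2** (For $\ell=1$, querying less often can help). Let $\phi=(\cos t,\sin t,1)$, $\Phi_1=e_3e_3^\top$ and $\Phi_2=0$. If dataset 1 is always active, Theorem 1(b) gives $r=1$. Suppose instead that it is active only for one unit of dilated time after each integer $t=k$. We show that $r=0$.

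The vectors $a=(-\sin t,\cos t,0)$ and $b=(-\cos t,-\sin t,1)/\sqrt2$ form an orthonormal basis of $\phi^\perp$. The complex number $Z=(a+\mathrm ib)^\top\vartheta$ satisfies
$$
\dot Z=-\frac{\mathrm i}{\sqrt2}Z-\frac12\phi^\top\vartheta-\mu k_{\rm r}(a+\mathrm ib)^\top\Phi_q\vartheta.
$$
Since $\int\mu\vartheta^\top A\vartheta<\infty$, Cauchy–Schwarz gives $Z(k+1)=e^{-\mathrm i/\sqrt2}Z(k)+o(1)$. Lemma 2, applied on the querying intervals, gives $\vartheta_3(k)\to0$ and $\phi(k)^\top\vartheta(k)\to0$. Hence $\operatorname{Im}Z(k)\to0$. Together with the recursion, this forces $Z(k)\to0$, and so $\vartheta\to0$.

**Example 3** (For $d=3$, convergence depends on the coordinates). Take $n=3$ and no recorded data. Given a bounded sequence $(v_j)$, let $\phi=\sqrt2\sin(\pi s)v_j$ for dilated time $s\in[j,j+1]$. Its Gramians are $v_jv_j^\top$. Build $(v_j)$ in blocks. In block $k$, a unit vector makes a quarter turn in the plane $e_3^\perp$ in $k^2$ equal steps, and then one vector $b$ is inserted. The successive quarter turns continue one another, starting from $e_1$.

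If $b=e_3$, the system decouples and the third coordinate decays. For the planar part, (5) is comparable to $\sum_kk^2\cdot k^{-4}<\infty$. Thus $r=1$.

If $b=e_1+e_3$, then $r=0$. To see this, let $x^{(k)}$ be the error at the end of block $k$. By (7) and (8), the residual along $v_j$ and the displacement during step $j$ both tend to zero. The third coordinate moves only when $b$ is used. Therefore
$$
x_3^{(k+1)}-x_3^{(k)}\to0,\qquad x_1^{(k)}+x_3^{(k)}\to0.
$$
Along turns ending at $\pm e_1$, we also have $x_1^{(k)}\to0$. Hence $x_3^{(k)}\to0$ and $x_1^{(k)}\to0$ along all blocks. Along turns ending at $\pm e_2$, we have $x_2^{(k)}\to0$ as well. Since the norm is nonincreasing, the error tends to zero.

The two regressors differ by a constant invertible matrix. Consequently, no condition invariant under such transformations can characterize convergence in dimension three. This applies to PE and to the generalized condition recalled in Section 1, and it explains why the excitation index uses orthonormal frames.

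## 6. Conclusions

Growing gains change the roles of the two sources of information in CL. For smooth nondegenerate regressors and persistent querying, the real-time term supplies exactly one direction. Recorded data of joint rank at least $n-1$ are therefore necessary and sufficient for convergence. The order $\ell$ of the gain fixes the Hölder exponent, $1/(2\ell)$, at which this restriction ends. For general regressors, the excitation index gives the exact number of directions learned.

These results concern a fixed finite family of uncorrupted datasets. Datasets that are refreshed online indefinitely remain to be studied, as does an exact criterion for $\ell=1$ without persistent querying.
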